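# Near-Optimal Gaussian Copula Estimation under Pure Client-wise Differential Privacy with a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical Distributed Attribute Differential Privacy (VDADP), proposed by Tang, Feng, Li and Wang (2025), protects the block of variables that one client holds about one subject. We determine, up to logarithmic factors, how accurately a Gaussian copula can be learned under this definition when a trusted curator computes the release. We consider $p$ variables split equally among $K$ clients, a well-conditioned correlation matrix, and unknown marginals with bounded densities on $[0,1]$. Blocks are observed completely at random with known probability $q\ge 1/K$. For pure privacy with $\epsilon\le1$, the sample size needed for a small operator-norm error $\alpha$ is
$$\widetilde\Theta\left(\frac{p}{q^2\alpha^2}+\frac{p^{3/2}}{\sqrt K\,q^{3/2}\alpha\epsilon}+\frac{p^2}{Kq\epsilon}\right).$$
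For complete data, VDADP therefore reduces one cost of record-level privacy by a factor $\sqrt K$ and the other by a factor $K$. The first two terms remain necessary under approximate privacy with $\delta\le c/N$, where $N$ is the sample size. The upper bound uses a new erasure mechanism, which is purely private on every dataset and, on data from the model, is close in total variation to adding Gaussian noise. The mechanism is not computationally efficient.

**Keywords:** Differential Privacy; Gaussian Copula; Minimax Rate; Missing Values; Vertically Partitioned Data

## 1. INTRODUCTION

Information about one population is often divided among institutions, each of which records its own variables for some of the subjects. A private estimate of the joint dependence lets these institutions generate synthetic data and run many analyses at no further privacy cost. Tang et al. (2025) develop this approach with a Gaussian copula. Their privacy notion, VDADP, requires the release to be insensitive to one client's data on one subject. They observe that it relaxes record-level differential privacy (DP), and implies it with a budget $K$ times larger. They give no lower bounds, so the accuracy that this relaxation permits is left open.

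Related work falls into three groups. The first studies record-level DP with a trusted curator. Near-optimal pure DP estimators of a Gaussian distribution are due to Bun et al. (2019) and Hopkins et al. (2023). Kamath et al. (2022) and Narayanan (2023) prove lower bounds for covariance estimation under approximate DP. Pure DP covariance release for worst-case bounded data is treated in arXiv:2612.11336. Wang et al. (2026) estimate copula correlations from private counts above and below the medians. Record-level methods satisfy VDADP, but under pure privacy they need order $p^2/\epsilon$ subjects for a small constant error.

The second group requires the messages between clients to be private. It includes work on a scalar correlation (Chakraborty et al., 2025), on regression (Auddy et al., 2026), and on non-interactive two-party covariance estimation through a quasi-Gaussian exponential mechanism (arXiv:2612.20070). This requirement is stronger than privacy of the release, so its lower bounds do not apply to VDADP as defined.

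The third group, closest to this paper, protects individual attributes (Kifer and Machanavajjhala, 2011). Ghazi et al. (2023) show that this helps in query release, heavy hitters and halfspace learning. When $\delta>0$, a sensitivity calculation shows that Gaussian noise on second moments can be reduced by $\sqrt K$. That calculation gives neither pure privacy nor optimality. For example, with complete data and one variable per client, entrywise Laplace noise has operator norm of order $p^{3/2}/(N\epsilon)$.

We prove upper and lower bounds that match up to logarithms for every number of clients, under the assumptions of Section 2.1. In the example above, $\widetilde O(p/\epsilon)$ subjects suffice for a small constant error. To our knowledge, these are the first matching bounds for this problem with growing $K$. We claim no novelty for the rate at $K=1$. The lower bounds apply to every federated protocol with a VDADP output, while the upper bound assumes a trusted curator. Section 4 compares both with the bounds of Tang et al. (2025). All proofs are in the Appendix.

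## 2. METHODOLOGY

### 2.1 Problem Setup and Notation

There are $N$ independent subjects and $K$ clients. Each client holds $d$ variables, and $p=Kd$. The data follow the Gaussian copula model
$$Z_i\sim\mathcal N_p(0,\Omega),\qquad X_{ij}=F_j^{-1}(\Phi(Z_{ij})).$$
We make three assumptions throughout.

- **(A1)** $\Omega$ belongs to the set $\mathcal P$ of correlation matrices with eigenvalues in $[\kappa,1/\kappa]$, for a known $\kappa\in(0,1/2]$.
- **(A2)** Each $F_j$ is unknown and has a density on $[0,1]$ bounded by a known $L\ge1$.
- **(A3)** Each client observes its block of each subject with known probability $q\in[1/K,1]$, independently of everything else. Thus blocks are missing completely at random (MCAR).

A *cell* is a pair $(i,k)$ of a subject and a client. Its value is a vector in $\mathbb R^d$ or the symbol "missing". Let $\mathcal O_i$ be the set of clients that observe subject $i$.

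**Definition 1** (Tang et al., 2025). A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-VDADP if
$$\mathbb P\{\mathcal M(x)\in E\}\le e^\epsilon\,\mathbb P\{\mathcal M(x')\in E\}+\delta$$
for every event $E$ and all datasets $x,x'$ differing in one cell. The pure case $\delta=0$ is called $\epsilon$-VDADP.

We take $0<\epsilon\le1$. Our algorithm also protects whether a cell is missing. Our lower bounds hold even if this is public.

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. Symmetric matrices with zero diagonal form a Euclidean space $\mathbb S$ with $\langle A,B\rangle=\sum_{a<b}A_{ab}B_{ab}$. For a set $\mathcal O$ of clients, $A_{\mathcal O}$ is $A$ with the rows and columns of all other clients set to zero. The same notation applies to vectors. Constants $c,C>0$ depend at most on $\kappa$. Define
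$$r=\sqrt{\frac{p}{Nq^2}}+\frac{p^{3/2}}{\sqrt K\,Nq^{3/2}\epsilon},\qquad \Lambda=\log(NL).$$

### 2.2 Preliminary

**Privatization by Erasure.** For a set $U$ of cells, let $x^{-U}$ be the dataset $x$ with those cells declared missing. Consider a statistic $S(x)=\sum_{i=1}^n\psi(x_i)$ with values in a Euclidean space, a positive probability density $f$ on that space, and $\eta>0$. Define
$$h(x,y)=\min_U e^{\eta|U|}f\big(y-S(x^{-U})\big),\qquad g(x,y)=\max_U e^{-\eta|U|}h(x^{-U},y). \tag{2.1}$$
The *erasure mechanism* samples $y$ from the density proportional to $g(x,\cdot)$.

The minimum limits how much a cell can raise the likelihood of an output. The maximum limits how much a cell can lower it. This construction draws on Lipschitz extensions that use deletions (Raskhodnikova and Smith, 2016; Cummings and Durfee, 2020) and on the extension of private output densities by Borgs et al. (2018). The new point is that it can leave the distribution of $S(x)$ plus noise almost unchanged, even when the additive mechanism is far from purely private on typical datasets. Purification by post-processing (Lin et al., 2025) instead uses a $\delta$ that is exponentially small in the output dimension, which here is of order $p^2$.

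**Construction of the Noise.** For a closed convex set $\mathcal A$, define
$$f_{\mathcal A}(w)\propto\exp\left\{-\tfrac12|w|^2+\tfrac12\operatorname{dist}(w,\mathcal A)^2\right\}.$$
This is a multivariate version of Huber's (1964) density. It has Gaussian shape on $\mathcal A$, and the gradient of $-\log f_{\mathcal A}$ always lies in $\mathcal A$. We use
$$s=\lceil16qK\Lambda\rceil,\qquad D=sd^2,\qquad R=C_1\sqrt{sd\Lambda},$$
$$\mathcal A=\{A\in\mathbb S:\ \|A_{\mathcal O}\|\le R\text{ whenever }|\mathcal O|\le s\}.$$
With high probability, $s$ bounds the number of clients observing any subject. In that case one cell affects at most $D$ pairs of variables.

**Privatization of the Sign Correlations.** Given thresholds $\tau_1,\dots,\tau_p$, let $V_{ij}=1$ if $X_{ij}>\tau_j$ and $V_{ij}=-1$ otherwise. Put $\Theta=\mathbb EV_iV_i^\top$. Let $\Theta_0$ be a symmetric matrix with unit diagonal and entries in $[-1,1]$, and let $\rho>0$. For a batch of $n$ subjects, set
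$$S=\sum_{i=1}^n(V_iV_i^\top-\Theta_0)_{\mathcal O_i},\qquad \sigma=\frac{C_2\Lambda^{3/2}(\sqrt D+D\rho)}{\epsilon}. \tag{2.2}$$
The procedure $\mathrm{Release}(\tau,\Theta_0,\rho)$ applies the erasure mechanism to $S/\sigma$ with $f=f_{\mathcal A}$ and $\eta=\epsilon/4$, and multiplies the result by $\sigma$. The constants $C_1$ and then $C_2$ are chosen sufficiently large.

### 2.3 The Erasure-based Copula Sanitization Method under MCAR

The noise level in (2.2) falls as the error bound $\rho$ for $\Theta_0$ falls. The Erasure-based Copula Sanitization (ECS) method therefore refines $\Theta_0$ repeatedly, an idea used in private estimation by Biswas et al. (2020). Let $\mathcal W$ divide the within-client entries of a matrix by $q$ and the other entries by $q^2$.

> **Algorithm 1: The ECS Algorithm**
>
> 1. Put $T=\lceil\frac12\log_2D\rceil$. Form $T+2$ disjoint batches of $n=\lfloor N/(T+2)\rfloor$ subjects.
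> 2. On the first batch, draw each $\tau_j$ independently from the grid of mesh $1/\lceil NL\rceil$ in $[0,1]$. Use probabilities proportional to $\exp\{-\epsilon|b_j(\tau_j)|/(4d)\}$, where $b_j(\tau_j)$ is the sum of the observed signs $V_{ij}$ at that threshold.
> 3. Set $\Theta^{(0)}=I$. For $t=0,\dots,T$, compute $Y^{(t)}=\mathrm{Release}(\tau,\Theta^{(t)},2^{-t})$ on a fresh batch, and set $\Theta^{(t+1)}=\Theta^{(t)}+\mathcal W(Y^{(t)})/n$. If $t<T$, clip the entries to $[-1,1]$.
> 4. Output a matrix $\widehat\Omega\in\mathcal P$ nearest in operator norm to the entrywise transform $\sin(\pi\Theta^{(T+1)}/2)$.

## 3. THEORETICAL JUSTIFICATION

### 3.1 Preliminary Results

The first result holds for any additive statistic and any positive noise density. For a set $J$ of clients, let $X_i^{-J}$ be row $i$ with their cells erased, and define
$$\ell_{iJ}(w)=\left|\log f(w)-\log f\big(w-\psi(X_i)+\psi(X_i^{-J})\big)\right|.$$

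**Theorem 1 (Erasure Mechanism).** *The erasure mechanism is $4\eta$-VDADP. Suppose also that the rows $X_1,\dots,X_n$ are independent and that, for every $i$, every nonempty $J$ and every fixed $w$,*
$$\mathbb E\left[e^{\ell_{iJ}(w)}\mathbb 1\{\ell_{iJ}(w)>\eta|J|\}\right]\le\gamma^{|J|}. \tag{3.1}$$
*Then the total variation distance between its output density and $f(\cdot-S(X))$ has expectation at most $(1+e^\eta\gamma)^{nK}-1$.*

Condition (3.1) involves one random row and one fixed noise value. No union bound over noise values is needed, which avoids a loss polynomial in the dimension. The next two lemmas allow us to verify the condition.

**Lemma 1.** *Let $G$ be standard Gaussian, and let $\mathcal A$ be closed and convex with $\mathbb P(G\notin\mathcal A)\le\beta$, where $0<\beta\le0.1$. Then $f_{\mathcal A}$ is well defined and within total variation $\beta$ of the law of $G$. If $A$ is the projection of $w$ onto $\mathcal A$, then for every $b$,*
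$$|\log f_{\mathcal A}(w)-\log f_{\mathcal A}(w-b)|\le|\langle A,b\rangle|+|b|^2/2.$$

**Lemma 2.** *Suppose $|\mathbb EV_i|\le1$. Then $\|\Theta\|\le C$, and for all $B\in\mathbb S$ and $z\ge1$,*
$$\mathbb P\left\{|V_i^\top BV_i-\mathbb EV_i^\top BV_i|>C(\|B\|_F\sqrt z+\|B\|z)\right\}\le e^{-z}.$$

**Theorem 2 (Gaussian Noise under Pure Privacy).** *Let $N\ge\max(n,p,6)$. Then $\mathrm{Release}(\tau,\Theta_0,\rho)$ is $\epsilon$-VDADP. Suppose also that (A1)–(A3) hold, $|\mathbb EV_i|\le1$ and $\|\Theta-\Theta_0\|_{\max}\le\rho$. Then its output $Y$ can be coupled with a standard Gaussian $G\in\mathbb S$, independent of the data, so that*
$$\mathbb P(Y\ne S+\sigma G)\le N^{-7}.$$

Once $\rho\le D^{-1/2}$, the noise level is $\widetilde O(\sqrt D/\epsilon)$. Up to logarithms, this is the level at which the ordinary Gaussian mechanism gives only approximate privacy.

### 3.2 Privacy Guarantee and Utility Guarantee

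**Theorem 3 (Privacy and Utility of ECS).** *There is a constant $C_0$ such that the following holds whenever*
$$N\ge C_0\Lambda^4\frac{p^2}{Kq\epsilon}. \tag{3.2}$$
*Algorithm 1 is $\epsilon$-VDADP. Under (A1)–(A3), it satisfies $\|\widehat\Omega-\Omega\|\le C\Lambda^{7/2}r$ with probability at least $1-1/N$, and*
$$\mathbb E\|\widehat\Omega-\Omega\|^2\le C\min(1,\Lambda^7r^2).$$

**Theorem 4 (Lower Bounds).** *There are absolute constants $c>0$ and $p_0$ with the following property. Assume (A3), let $p\ge p_0$, and let the marginals be uniform and known. Let $\widehat\Omega$ be any $(\epsilon,\delta)$-VDADP estimator.*

*(a) If $\delta\le c/N$, then $\displaystyle\sup_{\Omega\in\mathcal P}p^{-1}\mathbb E\|\widehat\Omega-\Omega\|_F^2\ge c\min(1,r^2)$.*

*(b) If $\delta=0$ and $N\le cp^2/(Kq\epsilon)$, then $\displaystyle\sup_{\Omega\in\mathcal P}p^{-1}\mathbb E\|\widehat\Omega-\Omega\|_F^2\ge c$.*

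Since $p^{-1}\|A\|_F^2\le\|A\|^2$, the two theorems match up to logarithms in both norms. Part (b) shows that a threshold like (3.2) is unavoidable under pure privacy. Part (a) shows that, above the threshold, allowing $\delta\le c/N$ improves the risk by at most logarithmic factors.

**Corollary 1.** *Assume (A1)–(A3), $p\ge p_0$ and $0<\alpha\le c$. Let $N^*$ be the least sample size at which some $\epsilon$-VDADP estimator has $\mathbb E\|\widehat\Omega-\Omega\|^2\le\alpha^2$ throughout the model. Then*
$$cN_0\le N^*\le CN_0\log^7(N_0L),\qquad N_0=\frac{p}{q^2\alpha^2}+\frac{p^{3/2}}{\sqrt K\,q^{3/2}\alpha\epsilon}+\frac{p^2}{Kq\epsilon}.$$

For complete data, $K=1$ is record-level DP. Relative to that case, VDADP divides the sum of the two privacy terms by a factor of order $\sqrt K$ when $\alpha\le p^{-1/2}$, and of order $K$ when $\alpha\ge d^{-1/2}$. Group privacy rules out any saving larger than $K$. Missingness enters the three terms through three different powers of $q$.

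## 4. APPLICATION TO SYNTHETIC DATA AND REGRESSION

Any number of latent synthetic records can be drawn from $\mathcal N_p(0,\widehat\Omega)$. Let $c_\Omega$ denote the copula density. Let $\beta_{j,H}=\Omega_{HH}^{-1}\Omega_{Hj}$ be the coefficient vector for regressing $Z_j$ on a set $H$ of other latent variables, and define $\widehat\beta_{j,H}$ from $\widehat\Omega$ in the same way.

**Corollary 2.** *Under (A1)–(A3) and (3.2), ECS satisfies*
$$\mathbb E\,D_{KL}(c_\Omega\|c_{\widehat\Omega})\le C\Lambda^7\min\left\{p,\ \frac{p^2}{Nq^2}+\frac{p^4}{KN^2q^3\epsilon^2}\right\}.$$
*For $p\ge p_0$, no $\mathcal P$-valued $(\epsilon,c/N)$-VDADP estimator has worst-case risk below $c$ times this minimum. Moreover, with probability at least $1-1/N$, ECS satisfies $|\widehat\beta_{j,H}-\beta_{j,H}|\le C\Lambda^{7/2}r$ simultaneously for all $j$ and $H$.*

This divergence concerns the copula only and excludes the estimation of the marginals. For $K\ge2$ equal clients, the rank perturbation term in Theorem 5 of Tang et al. (2025) has order $p^2d^4/(N^2q^4\epsilon^4)$, up to a logarithm. Its ratio to our privacy term is
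$$\frac{d^2}{Kq\epsilon^2}.$$
When this ratio is large and (3.2) holds, a trusted curator improves that term by this factor, up to logarithms.

When the ratio is small, their stated accuracy can be incompatible with VDADP. Take $K=p$, $q=1$, $\epsilon=p^{-1/4}$ and $N=\lceil p^{5/4}\rceil$. Their Theorem 1, read with constants independent of $p$, places the privatized matrix within Frobenius distance $O_{\mathbb P}(p^{1/4}\sqrt{\log p})$ of the nonprivate rank estimator. The latter has error $O_{\mathbb P}(p/\sqrt N)=O_{\mathbb P}(p^{3/8})$. After projection onto $\mathcal P$, the squared Frobenius risk would be $o(p)$. However, $r\asymp1$ here, so Theorem 4(a) forces risk of order $p$. Their budget charges for one pairwise comparison per variable, whereas one changed value can alter $N-1$ comparisons.

## 5. CONCLUSION

Under (A1)–(A3), we have determined the sample complexity of copula correlation estimation under pure VDADP with a trusted curator, up to logarithmic factors. The main tool declares cells missing in order to obtain pure privacy, and it applies to any additive statistic satisfying (3.1). Direct evaluation of (2.1) takes exponential time. Efficient algorithms, the exact logarithmic factors, unequal clients and missingness that depends on the data remain open.

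## APPENDIX: PROOFS

Besides standard scalar concentration inequalities, we use the following results.

- **Gaussian isoperimetry** (Borell, 1975). If $\mathbb P(G\in\mathcal A)\ge\Phi(a)$, then $\mathbb P\{\operatorname{dist}(G,\mathcal A)>z\}\le1-\Phi(a+z)$ for $z\ge0$.
- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013; Adamczak, 2015). Let $\xi$ be a centered vector that has independent coordinates bounded by 2, or is a $\kappa^{-1}$-Lipschitz image of a standard Gaussian vector. Then $|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\le C(\|B\|_F\sqrt z+\|B\|z)$ with probability at least $1-2e^{-z}$.
- **Matrix Bernstein inequality** (Tropp, 2012). Let $B_i$ be independent centered symmetric $p\times p$ matrices with $\|B_i\|\le b$ and $\|\sum\mathbb EB_i^2\|\le v$. Then $\|\sum B_i\|\le C(\sqrt{vz}+bz)$ with probability at least $1-2pe^{-z}$.
- A symmetric $k\times k$ matrix whose upper entries are independent and are standard Gaussian, uniform signs or zero has expected operator norm at most $C\sqrt k$.

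### A.1 Proof of Theorem 1

*Privacy.* Fix a cell $a$. Adding $a$ to the set in the minimum in (2.1) gives $h(x,y)\le e^\eta h(x^{-a},y)$ for every $x$. Applying this to each $x^{-U}$ gives $g(x,y)\le e^\eta g(x^{-a},y)$. Adding $a$ to the set in the maximum gives $g(x,y)\ge e^{-\eta}g(x^{-a},y)$.

Two datasets differing only at $a$ agree after $a$ is erased, so their functions $g$ differ by a factor at most $e^{2\eta}$. The normalizing integrals are positive and finite, because $0<g(x,y)\le\sum_Uf(y-S(x^{-U}))$. Normalization contributes another factor $e^{2\eta}$.

*Accuracy.* For a set $U$ of cells, let $U_i$ be its set of clients in row $i$, and let $U^{(i)}$ be $U$ without its cells in row $i$. Put $w=y-S(X^{-U})$, $f_U(y)=f(w)$, and
$$\Gamma_U(y)=f(w)\prod_{i:U_i\ne\emptyset}e^{\ell_{iU_i}(w)}\,\mathbb 1\{\ell_{iU_i}(w)>\eta|U_i|\}.$$
By additivity, $\ell_{iU_i}(w)=|\log f_U(y)-\log f_{U^{(i)}}(y)|$. Change variables from $y$ to $w$. For fixed $w$ the factors in the product are independent, so (3.1) gives
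$$\mathbb E\int\Gamma_U(y)\,dy\le\gamma^{|U|}. \tag{A.1}$$
We claim that, for every $X$ and $y$,
$$|g-f_\emptyset|\le\sum_{U\ne\emptyset}e^{\eta|U|}\Gamma_U. \tag{A.2}$$

Suppose first that $g>f_\emptyset$. We have $g\le\max_Ue^{-\eta|U|}f_U$. Choose a maximizer $U$ of smallest size, which is necessarily nonempty. Minimality gives $f_U>e^{\eta|U_i|}f_{U^{(i)}}$ for every row meeting $U$. All indicators in $\Gamma_U$ therefore equal one, and $g\le f_U\le\Gamma_U$.

Suppose next that $g<f_\emptyset$. Since $h\le g$, some nonempty $U$ satisfies $e^{\eta|U|}f_U<f_\emptyset$. Choose one of smallest size. For every row meeting $U$,
$$e^{\eta|U^{(i)}|}f_{U^{(i)}}\ge f_\emptyset>e^{\eta|U|}f_U.$$
Again all indicators equal one. Using any one of these rows,
$$f_\emptyset\le e^{\eta|U|}f_Ue^{\ell_{iU_i}(w)}\le e^{\eta|U|}\Gamma_U.$$
This proves (A.2).

Summing (A.1) over $U$ gives $\mathbb E\int|g-f_\emptyset|\le(1+e^\eta\gamma)^{nK}-1$. Finally, the total variation distance between $g/\int g$ and $f_\emptyset$ is at most
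$$\tfrac12\left|1-\int g\right|+\tfrac12\int|g-f_\emptyset|\le\int|g-f_\emptyset|.\qquad\blacksquare$$

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Choose $a>1$ with $1-\Phi(a)=\beta$, and let $\varphi=\Phi'$. Isoperimetry and the Mills ratio bound $\varphi(a)/a\le2\beta$ give
$$1\le\mathbb Ee^{\operatorname{dist}(G,\mathcal A)^2/2}\le\Phi(a)+\int_0^\infty e^{z^2/2}\varphi(a+z)\,dz=\Phi(a)+\frac{\varphi(a)}a\le1+\beta.$$
Thus $f_{\mathcal A}$ is well defined and is at least $(1+\beta)^{-1}$ times the Gaussian density. This proves the total variation bound. The gradient of $-\log f_{\mathcal A}$ is the projection onto $\mathcal A$, which is 1-Lipschitz. Integrating it along the segment from $w$ to $w-b$ proves the last claim. $\blacksquare$

*Lemma 2.* Drop the index $i$. We have $V_j=\operatorname{sgn}(Z_j-u_j)$ almost surely, where $u_j=\Phi^{-1}(F_j(\tau_j))$. Following Barber and Kolar (2018), write $Z=Z'+\sqrt\kappa Z''$ with independent $Z'\sim\mathcal N(0,\Omega-\kappa I)$ and $Z''\sim\mathcal N(0,I)$.

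Put $\mu=\mathbb EV$, $\xi=\mathbb E(V\mid Z')-\mu$ and $\zeta=V-\mu-\xi$. Since $\mathbb E(V_j\mid Z')=2\Phi((Z'_j-u_j)/\sqrt\kappa)-1$, the centered vector $\xi$ is a $\kappa^{-1}$-Lipschitz image of a standard Gaussian vector. The Poincaré inequality gives $\operatorname{Cov}(\xi)\preceq\kappa^{-2}I$. Given $Z'$, the coordinates of $\zeta$ are independent, centered and bounded by 2, with variances at most 1. Hence $\|\Theta\|\le2+\kappa^{-2}$.

Because $B$ has zero diagonal, $\mathbb E(\zeta^\top B\zeta\mid Z')=0$, and
$$V^\top BV-\mathbb EV^\top BV=(\xi^\top B\xi-\mathbb E\xi^\top B\xi)+\zeta^\top B\zeta+2\mu^\top B\xi+2(\mu+\xi)^\top B\zeta.$$
Each of the following bounds fails with probability at most $2e^{-z}$. Hanson–Wright bounds the first term and, conditionally on $Z'$, the second. Gaussian concentration gives
$$|\mu^\top B\xi|\le C\|B\|\sqrt z,\qquad |B(\mu+\xi)|\le C(\|B\|_F+\|B\|\sqrt z).$$
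Hoeffding's inequality, conditionally on $Z'$, bounds the last term by $C|B(\mu+\xi)|\sqrt z$. Add the bounds and replace $z$ by $4z$ to absorb the union bound. $\blacksquare$

### A.3 Proof of Theorem 2

For $|\mathcal O|\le s$, the function $G\mapsto\|G_{\mathcal O}\|$ is $\sqrt2$-Lipschitz and has mean at most $C\sqrt{sd}$. There are at most $(K+1)^s\le e^{2s\Lambda}$ such sets. Thus $\mathbb P(G\notin\mathcal A)\le N^{-10}$ for large $C_1$, and Lemma 1 applies. Privacy follows from Theorem 1.

The Chernoff bound gives
$$\mathbb P(|\mathcal O_i|>s)\le2^{-s}\le N^{-11}. \tag{A.3}$$
Condition on observation sets that all have size at most $s$. The rows remain independent. We verify (3.1) with $\gamma=N^{-10}$.

Fix $i$, $w$ and $J$, and put $j=|J|\ge1$. Let $A$ be the projection of $w$ onto $\mathcal A$, and let $B=A_{\mathcal O_i}-A_{\mathcal O_i\setminus J}$. The entries of $B$ lie in at most $jd$ rows of $A_{\mathcal O_i}$ and the corresponding columns. Therefore
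$$\|B\|\le2R,\qquad \|B\|_F^2\le2jdR^2.$$
Let $b$ be the contribution to $S/\sigma$ that is removed by erasing $J$ in row $i$. It involves at most $jD$ pairs of variables, so $|b|^2\le4jD/\sigma^2$. With $Q=V_i^\top BV_i-\mathbb EV_i^\top BV_i$,
$$\sigma\langle A,b\rangle=Q/2+\langle B,\Theta-\Theta_0\rangle.$$
By Cauchy–Schwarz, the last term is at most $R\sqrt{jd}\cdot\rho\sqrt{jD}=C_1j\sqrt\Lambda D\rho$ in absolute value.

By Lemma 2, we can write $|Q|=C\sqrt{D\Lambda}\,\xi$, where $\mathbb P(\xi>z)\le e^{-z}$ for all $z\ge j$. For large $C_2$, Lemma 1 now gives
$$\ell_{iJ}(w)\le\frac{C\sqrt{D\Lambda}\,\xi}{\sigma}+\frac{C_1j\sqrt\Lambda D\rho}{\sigma}+\frac{2jD}{\sigma^2}\le\frac{\eta\xi}{50\Lambda}+\frac{\eta j}2.$$
If $\ell_{iJ}(w)>\eta j$, it follows that $\xi>25\Lambda j$ and $\ell_{iJ}(w)\le\xi/2$. The left side of (3.1) is therefore at most
$$\mathbb E\left[e^{\xi/2}\mathbb 1\{\xi>25\Lambda j\}\right]\le2e^{-25\Lambda j/2}\le N^{-10j}.$$

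Since $nK\le N^2$, Theorem 1 gives expected total variation at most $4N^{-8}$. Replacing $f_{\mathcal A}$ by the Gaussian density adds $N^{-10}$. Removing the conditioning adds $N^{-10}$. A maximal coupling given the data completes the proof. $\blacksquare$

### A.4 Proof of Theorem 3

*Privacy.* One cell affects $d$ of the functions $b_j$, each by at most 2. Step 2 is thus $\epsilon$-VDADP by the exponential mechanism (McSherry and Talwar, 2007). Each later batch is accessed once, by a mechanism that is $\epsilon$-VDADP for every value of the earlier outputs. The batches are disjoint, so the whole algorithm is $\epsilon$-VDADP.

*Parameters.* We have $D\le17\Lambda qpd$. For large $C_0$, condition (3.2) gives $p,D\le N$, $T+2\le C\Lambda$ and $n\ge cN/\Lambda$. Hence
$$nq\epsilon\ge cC_0\Lambda^3pd,\qquad nq^2\epsilon\ge cC_0\Lambda^2D. \tag{A.4}$$
The $O(\Lambda)$ events used below each fail with probability $O(N^{-7})$, so together they fail with probability at most $1/N$.

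*Thresholds.* By (A2), some grid point $\tau$ has $|1-2F_j(\tau)|\le2/N$. Bernstein's inequality places every $b_j(\tau)$ within $C\sqrt{nq\Lambda}$ of its mean $nq(1-2F_j(\tau))$. The selected value of $|b_j|$ exceeds its minimum by at most $Cd\Lambda/\epsilon$. Consequently,
$$\nu:=\max_j|1-2F_j(\tau_j)|\le C\sqrt{\frac\Lambda{nq}}+\frac{Cd\Lambda}{nq\epsilon},\qquad p\nu^2\le\frac{C\Lambda p}{nq\epsilon}\le\frac14,$$
where we used (A.4). Condition on these thresholds. Then $|\mathbb EV_i|\le1$, and the latent thresholds satisfy $|u_j|\le C\nu$.

For $a\ne b$, the function $(u,v)\mapsto\mathbb E\operatorname{sgn}(Z_a-u)\operatorname{sgn}(Z_b-v)$ is even, so its gradient vanishes at the origin. Its second derivatives are bounded by $C$ because $|\Omega_{ab}|\le1-\kappa$. Its value at the origin is $\Theta^*_{ab}=(2/\pi)\arcsin\Omega_{ab}$. Thus
$$\|\Theta-\Theta^*\|\le Cp\nu^2\le C\Lambda^2r. \tag{A.5}$$

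*Refinement.* We show by induction that $\|\Theta^{(t)}-\Theta\|_{\max}\le2^{-t}$ for $t\le T$. This holds at $t=0$. If it holds at $t$, Theorem 2 applies to the fresh batch. Before clipping,
$$\Theta^{(t+1)}-\Theta=\mathcal W(S-\mathbb ES+\sigma G)/n. \tag{A.6}$$
For $t<T$ we have $2^{-t}\ge D^{-1/2}$. Bernstein's inequality and Gaussian tails bound all entries of (A.6) by
$$C\sqrt{\frac{\Lambda}{nq^2}}+\frac{C\Lambda^2D\,2^{-t}}{nq^2\epsilon}\le2^{-t-1},$$
using (A.4). Clipping does not increase this error.

*Last round.* At $t=T$ we have $2^{-T}\le D^{-1/2}$ and $\sigma\le C\Lambda^{3/2}\sqrt D/\epsilon$. Let $B_i=(V_iV_i^\top-\Theta^{(T)})_{\mathcal O_i}$. On the event $|\mathcal O_i|\le s$,
$$\|B_i\|\le2sd,\qquad \|\Theta^{(T)}_{\mathcal O_i}\|\le\|\Theta\|+sd\,2^{-T}\le C\sqrt s,$$
and therefore
$$B_i^2\preceq2sd\,(V_iV_i^\top)_{\mathcal O_i}+Cs\,I_{\mathcal O_i}.$$
Since $\Theta_{\mathcal O_i}\preceq CI_{\mathcal O_i}$, the expectation of the right side is at most $Csdq\,I$.

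Apply matrix Bernstein to the centered versions of $B_i\mathbb 1\{|\mathcal O_i|\le s\}$. By (A.3), truncation changes the sum with probability at most $N^{-10}$, and changes its mean by at most $2npN^{-11}$ in norm. Hence
$$\|S-\mathbb ES\|\le C\big(\sqrt{nsdq\Lambda}+sd\Lambda\big)\le C\Lambda q\sqrt{np}.$$
Also $\|G\|\le C\sqrt{p\Lambda}$. Taking the block diagonal part of a matrix does not increase its operator norm, so $\|\mathcal W(A)\|\le2q^{-2}\|A\|$. Combining these bounds with (A.5) and (A.6), the matrix $\Delta=\Theta^{(T+1)}-\Theta^*$ satisfies
$$\|\Delta\|\le C\Lambda^{3/2}\sqrt{\frac p{Nq^2}}+C\Lambda^{7/2}\frac{p\sqrt d}{Nq^{3/2}\epsilon}+C\Lambda^2r\le C\Lambda^{7/2}r.$$

*The sine transform.* If this bound exceeds 1, the conclusion follows from $\|\widehat\Omega-\Omega\|\le1/\kappa$. Otherwise, use Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ for the entrywise product. It gives
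$$\|(\Theta^*+\Delta)^{\circ k}-(\Theta^*)^{\circ k}\|\le k(\|\Theta^*\|+1)^{k-1}\|\Delta\|.$$
Lemma 2 at the exact medians gives $\|\Theta^*\|\le C$. Summing the sine series yields $\|\sin(\pi\Theta^{(T+1)}/2)-\Omega\|\le C\|\Delta\|$. Step 4 at most doubles this error. The expectation bound follows because the loss is bounded and $r^2\ge1/N$. $\blacksquare$

### A.5 Proof of Theorem 4

With known uniform marginals, the data are equivalent to the observed blocks of the $Z_i$.

**Part (a).** We use the score attack (Kamath et al., 2022; Cai et al., 2023), with the score split among cells. After one cell is resampled, the estimator still depends on the rest of its row. Step 4 controls this dependence.

*Step 1: A prior.* Let $\mathcal I$ be the set of cross-client pairs of variables if $K\ge2$, and the set of all pairs if $K=1$, in which case $q=1$. In both cases $m=|\mathcal I|\ge p^2/4$, and each pair is jointly observed with probability $q^2$.

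Write $\Omega=I+\theta$, with $\theta\in\mathbb S$ supported on $\mathcal I$. Choose $\varsigma=c/\sqrt p$ so that $\mathcal N(0,\varsigma^2I_m)$ gives probability at least $1/2$ to $\{\|\theta\|\le1/4\}$. Let the prior $\pi$ be proportional to this Gaussian density times $\chi(\|\theta\|)^2$, where $\chi(z)=\min\{1,(2-4z)_+\}$. Then $\pi$ is Lipschitz, is supported on $\{\|\theta\|\le1/2\}$, and satisfies
$$\mathbb E|\nabla\log\pi|^2\le C(m/\varsigma^2+1)\le Cp^3.$$
Project the estimator in Frobenius norm onto this convex parameter set. Its error $\Delta$ is then supported on $\mathcal I$ and has $\|\Delta\|\le1$. Let $\mathcal R^2=\mathbb E\|\Delta\|_F^2$ be the Bayes risk.

*Step 2: The sampling term.* Let $P_i$ be the inverse of the observed submatrix of $\Omega$ for subject $i$, padded with zeros. Put $y_i=P_iZ_i$. The score of row $i$ has coordinates $(s_i)_{ab}=(y_iy_i^\top-P_i)_{ab}$ for pairs in $\mathcal I$. Integration by parts in $\theta$ gives
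$$m=\mathbb E\langle\Delta,\nabla\log\pi\rangle+\sum_i\mathbb E\langle\Delta,s_i\rangle. \tag{A.7}$$
Given $\theta$, the scores are independent and centered, so $\mathbb E|\sum_is_i|^2\le CNq^2m$. Cauchy–Schwarz yields
$$\mathcal R\ge c\min\left\{\sqrt p,\ p/\sqrt{Nq^2}\right\}. \tag{A.8}$$
This proves (a) if $Nq^2\le p$. Assume from now on that $Nq^2>p$.

*Step 3: One cell.* Fix $i$ and $k\in\mathcal O_i$. Write $P=P_i$ and $y=y_i$, and let the subscript $k$ denote client $k$'s block. Define
$$Q_{ik}(\Delta)=y_k^\top\Delta_{k\cdot}y-\operatorname{tr}(\Delta_{k\cdot}P_{\cdot k}),$$
so that $2\langle\Delta,s_i\rangle=\sum_{k\in\mathcal O_i}Q_{ik}(\Delta)$.

Condition on $\theta$ and the observation sets. Then $y_k\sim\mathcal N(0,P_{kk})$ is independent of the other observed cells. Moreover,
$$y=P_{\cdot k}P_{kk}^{-1}y_k+v_{ik},\qquad v_{ik}=(P-P_{\cdot k}P_{kk}^{-1}P_{k\cdot})Z_i.$$
The Gaussian vector $v_{ik}$ depends only on the other cells of row $i$. It is supported on $\mathcal O_i\setminus\{k\}$ and has covariance at most $2I$. For fixed $\Delta$, the variable $Q_{ik}(\Delta)$ is thus a linear form plus a centered quadratic form in $y_k$. Given the other cells, it has mean zero and second moment at most
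$$C\left(|\Delta_{k\cdot}v_{ik}|^2+\|(\Delta_{\mathcal O_i})_{k\cdot}\|_F^2\right). \tag{A.9}$$

Resample cell $(i,k)$ from its conditional law given the other cells. Let $\Delta^{ik}$ be the estimator's error on the resulting dataset, while $Q_{ik}$ still uses the original row. Then $\mathbb EQ_{ik}(\Delta^{ik})=0$. Given both datasets, apply Definition 1 to the positive and negative parts of $Q_{ik}$. Since $|Q_{ik}|\le|y|^2+2p$ and $e^\epsilon-1\le2\epsilon$, averaging gives
$$\mathbb EQ_{ik}(\Delta)\le2\epsilon\,\mathbb E|Q_{ik}(\Delta^{ik})|+C\delta p. \tag{A.10}$$
Set $Q_{ik}=0$ for missing cells, and remove the conditioning.

*Step 4: Summing over cells.* Given the other cells, $\Delta^{ik}$ is independent of $y_k$ and has the same law as $\Delta$. Hence (A.9) gives
$$\sum_{i,k}\mathbb EQ_{ik}(\Delta^{ik})^2\le C\,\mathbb E\big[W\|\Delta\|_F^2\big].$$
Here $W$ is the largest of the norms $\|\sum_{i:k\in\mathcal O_i}v_{ik}v_{ik}^\top\|$ and the joint observation counts of pairs in $\mathcal I$.

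For a unit vector $a$, put $\omega=\mathbb 1\{k\in\mathcal O_i\}|a_{\mathcal O_i\setminus\{k\}}|^2$. Then $\omega\le1$ and $\mathbb E\omega\le q^2$. Given $\theta$,
$$\mathbb E\exp\left\{\mathbb 1\{k\in\mathcal O_i\}(a^\top v_{ik})^2/8\right\}\le\mathbb E(1-\omega/2)^{-1/2}\le1+q^2.$$
Use independence over rows, a $1/4$-net of the sphere of size $9^p$, and the Chernoff bound for the counts. These give $\mathbb P\{W>C(Nq^2+p+z)\}\le e^{-z}$ for $z\ge0$. Since $\|\Delta\|_F^2\le p<Nq^2$,
$$\mathbb E\big[W\|\Delta\|_F^2\big]\le CNq^2\mathcal R^2+Cp\le CNq^2\mathcal R^2,$$
where the last step uses (A.8).

The expected number of observed cells is $NKq$. Cauchy–Schwarz therefore gives
$$\sum_{i,k}\mathbb E|Q_{ik}(\Delta^{ik})|\le C\sqrt{NKq}\,\sqrt{Nq^2}\,\mathcal R.$$
Substituting this and (A.10) into (A.7),
$$p^2/4\le C\mathcal R\left(p^{3/2}+\epsilon N\sqrt K\,q^{3/2}\right)+C\delta NKp.$$
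For $\delta\le c/N$, the last term is at most $p^2/8$. Solving for $\mathcal R$ and combining with (A.8) proves (a).

**Part (b).** We use a packing argument (Hardt and Talwar, 2010). Put $m=\binom p2$. At least half of the sign matrices $B\in\mathbb S$ satisfy $\|B\|\le C\sqrt p$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign matrices. Greedy selection therefore gives at least $e^{m/8}/2$ matrices $I+B/(2C\sqrt p)\in\mathcal P$ whose Frobenius balls of radius $c'\sqrt p$ are disjoint.

Suppose the risk in (b) is below a sufficiently small constant. Under each selected matrix, the estimate then lies in its ball with probability at least $0.9$. With probability at least $0.9$, at most $10NKq$ cells are observed.

Couple this experiment with the one at $\Omega=I$ by using the same observation sets. Group privacy shows that every ball has probability at least $0.8e^{-10NKq\epsilon}$ under $\Omega=I$. Disjointness requires
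$$0.4\exp(m/8-10NKq\epsilon)\le1.$$
This fails when $p\ge p_0$ and $N\le cp^2/(Kq\epsilon)$. $\blacksquare$

### A.6 Proofs of the Corollaries

For Corollary 1, Theorem 4 forces $N$ to be at least a constant multiple of each term of $N_0$. Conversely, $N=\lceil CN_0\log^7(N_0L)\rceil$ satisfies (3.2) and makes the risk in Theorem 3 at most $\alpha^2$, for large $C$.

For Corollary 2, let $\lambda_j\in[\kappa^2,\kappa^{-2}]$ be the eigenvalues of $\widehat\Omega^{-1/2}\Omega\widehat\Omega^{-1/2}$. Then
$$D_{KL}(c_\Omega\|c_{\widehat\Omega})=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\asymp\|\widehat\Omega-\Omega\|_F^2,$$
so Theorems 3 and 4 give both divergence bounds. Finally, with $\Delta=\widehat\Omega-\Omega$,
$$\widehat\beta_{j,H}-\beta_{j,H}=\widehat\Omega_{HH}^{-1}(\Delta_{Hj}-\Delta_{HH}\beta_{j,H}),$$
which has norm at most $C\|\Delta\|$. $\blacksquare$
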